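# Tight complexity of descent methods under distance-to-set penalties: an example with three small images

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Van Ackooij and de Oliveira recently proposed two methods for nonsmooth problems with squared distance-to-set penalties, with sparse Wasserstein barycenters as an application. We determine, up to logarithmic factors, the worst-case number of descent steps that these methods take on that application. For fixed penalty and descent parameters, they take $O(1/\mathtt{Tol})$ such steps before their stopping test is met. For every small tolerance we construct three planar images with $\mathrm{polylog}(1/\mathtt{Tol})$ pixels, and an unconstrained barycenter as starting point, for which they must project onto $\mathtt{Tol}^{-1}/\mathrm{polylog}(1/\mathtt{Tol})$ different supports. The lower bound uses only the descent test. It therefore holds for every bundle management rule, and also when the problem is solved exactly for each support. The instance has a single critical point, and the criticality residual is at least $1/\mathrm{polylog}(1/\mathtt{Tol})$ at every other feasible point.

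**KEYWORDS** Nonsmooth optimization; DC programming; worst-case complexity; bundle methods; Wasserstein barycenters

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 90C26; 90C60; 49Q22

## 1. Introduction

A modeller who would like a decision to lie in a closed set $K$, without insisting on it, can charge for the squared distance to $K$. This leads to the problem

$$\min_{x\in X}\ \varphi_\rho(x):=f(x)+\rho\,\mathrm d_K^2(x),\qquad \mathrm d_K^2(x):=\min_{x'\in K}\tfrac12\|x-x'\|^2. \tag{1}$$

Replacing $K$ by a projection of the current point gives a quadratic upper estimate of the penalty, which is the basis of the proximal distance algorithms [2]. Van Ackooij and de Oliveira [1] develop this idea for nonsmooth $f$. Their first method solves a convex subproblem and performs a line search. Their second is a bundle method stabilized by the projection itself. Both stop when a predicted decrease falls below a tolerance $\mathtt{Tol}$. A rate of order $1/\sqrt k$ is stated for the first method, and finite termination is proved for the second.

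We ask how far these guarantees can be improved on the application treated in [1, Section 4] and [3]. An *image* is a probability vector on a grid $\mathcal G=\{-N,\dots,N\}^2$, and $X$ is the simplex of all images. Given three images $q^1,q^2,q^3$ and a sparsity level $s$, let

$$f(x)=\frac13\sum_{\nu=1}^3\mathtt{OT}(x,q^\nu),\qquad K=\{x:\|x\|_0\le s\}, \tag{2}$$

where $\mathtt{OT}$ is the optimal transport cost for the squared Euclidean distance between pixels. We call the minimizers of $f$ over $X$ *barycenters*. Here $f$ is convex and polyhedral, and $K$ is a finite union of subspaces. One might therefore hope for a number of steps that is polynomial in the number of pixels and in $\log(1/\mathtt{Tol})$, at least when there are no spurious critical points.

For general difference-of-convex (DC) problems, the predicted decrease of the DC algorithm has rate $O(1/k)$ [4, 5]. Tight examples for the sublinear rates of that algorithm appear in [4, 6]. They use one piece of the objective per iteration, so they leave open a much better bound with a constant polynomial in the size of the data. Small instances with exponentially many iterations are known for related methods, such as $k$-means with exact steps [7]. For sparse barycenters, exact global optimization is NP-hard with three planar measures [8], but this does not bound the time needed to reach a critical point.

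The closest relatives of our example are Nesterov's Chebyshev–Rosenbrock functions. The piecewise linear one,

$$\tfrac14|y_0-1|+\sum_{i=1}^L\big|y_i-2|y_{i-1}|+1\big|,$$

has $2^L$ Clarke stationary points [9], at which a method may legitimately stop. For a smooth version, polygonal descent paths need exponentially many segments [10], but the valley is exponentially long and its average slope is exponentially small. We borrow the repeated folding from these functions. We rescale the folds so that the valley is short, and we split each fold into many weak kinks so that the spurious critical points disappear.

To place this valley inside (2), we use the identity of Delon, Gozlan and Saint-Dizier [11, Proposition 3.1] between barycenters and reconstruction from projections. We combine it with an encoding of linear systems by line sums, in the spirit of [12, 13]. The quantitative version that we need is proved below.

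Our results are as follows, for fixed penalty and descent parameters.

- Both methods of [1] take $O(1/\mathtt{Tol})$ descent steps on (1)–(2). Null steps of the bundle method are not counted. This is the standard argument, recorded in Proposition 2.3.
- This bound is attained, up to logarithmic factors, by three images with $\mathrm{polylog}(1/\mathtt{Tol})$ pixels and a suitable barycenter as starting point. The lower bound counts *different supports*, and it applies to every method that satisfies the descent inequality (4). See Theorem 5.5 and Corollary 5.6.
- In the same instance the global minimizer is the only critical point, and the criticality residual is at least $1/\mathrm{polylog}(1/\mathtt{Tol})$ everywhere else. Thus even a global error bound with a good constant does not improve the exponent.

We know of no earlier example in which the sublinear rate of a DC method is attained, up to logarithms, by an instance of polylogarithmic size.

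We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{Co}$ for the convex hull, $\mathrm N_X$ for the normal cone and $\mathrm P_K$ for the projection. The function $f$ is $+\infty$ outside $X$, and $\hat f:=f-\min_X f$. For a set $S$ of pixels, $x_S$ agrees with $x$ on $S$ and vanishes on the complement $S^c$. The *criticality residual* is

$$\mathrm{res}_\rho(x):=\operatorname{dist}\big(0,\ \partial f(x)+\rho\,(x-\mathrm{Co}\,\mathrm P_K(x))+\mathrm N_X(x)\big).$$

It vanishes exactly at the critical points in the sense of [1, Eq. (3)].

Section 2 describes the methods. Section 3 constructs the valley, and Section 4 shows how to encode it with three images. Section 5 proves the lower bound.

## 2. Descent methods under distance-to-set penalties

A *top set* of $x\in X$ is a set $S$ of $s$ pixels carrying the largest entries of $x$, with ties broken arbitrarily. The projections of $x$ onto $K$ are the vectors $x_S$, so a top set is the support retained by a projection. For such a set, $\mathrm d_K^2(x)=\frac12\|x_{S^c}\|^2$. The criticality measure of [1] reads

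$$v_\rho(x,S):=\varphi_\rho(x)-\min_{x'\in X}\Big\{f(x')+\frac\rho2\|x'-x_S\|^2\Big\}\ \ge 0. \tag{3}$$

The following definition keeps only the descent test of the methods. It allows the penalty to increase, as it does in the experiments of [1].

**Definition 2.1 (Descent sequence):** Let $\kappa\in(0,1]$. A *$\kappa$-descent sequence* consists of points $x^k\in X$, top sets $S_k$ of $x^k$ and penalties $0<\rho_0\le\rho_1\le\cdots$ such that, with $v_k:=v_{\rho_k}(x^k,S_k)$,

$$f(x^{k+1})+\frac{\rho_k}2\big\|x^{k+1}_{S_k^c}\big\|^2\le\varphi_{\rho_k}(x^k)-\kappa v_k. \tag{4}$$

As in [1, Section 4], the methods are applied with $f_1=f$ and $f_2=0$.

**Lemma 2.2:** *The following are $\kappa$-descent sequences:*

(a) *the iterates of [1, Algorithm 1] with initial curvature parameter $\mu_0$, for $\kappa=\min\{1,\rho/(2\mu_0)\}$;*

(b) *the serious iterates of [1, Algorithm 2] with descent parameter $\kappa$ and any lower models of $f$;*

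(c) *the iterates obtained by minimizing the left-hand side of (4) exactly over $X$, for $\kappa=1$.*

*The algorithms in (a) and (b) can stop at $x^k$ only if $v_k\le\mathtt{Tol}$.*

***Proof:*** Put $M(x'):=f(x')+\frac\rho2\|x'-x^k_{S_k}\|^2$. Then $M(x^k)=\varphi_\rho(x^k)$ and $M(x')\ge f(x')+\frac\rho2\|x'_{S_k^c}\|^2$. This gives (c).

Algorithm 1 stops if $v_k\le\mathtt{Tol}$. Otherwise it moves to $x^k+td$, where $x^k+d$ minimizes $M$ and $t=\min\{1,v_k/(\mu\|d\|^2)\}$. Convexity gives $M(x^k+td)\le\varphi_\rho(x^k)-tv_k$. Hence its line search never increases $\mu$, and $\mu\le\mu_0$. Strong convexity gives $v_k\ge\frac\rho2\|d\|^2$, so $t\ge\kappa$.

Algorithm 2 computes the quantity $v^{\mathrm M}$ obtained by replacing $f$ with a lower model in the minimum in (3). Thus $v^{\mathrm M}\ge v_k$. It stops if $v^{\mathrm M}\le\mathtt{Tol}$, and it accepts a trial point $x'$ only if $M(x')\le\varphi_\rho(x^k)-\kappa v^{\mathrm M}$. ■

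To compare different penalties, we use the normalized objective $\psi_\rho:=\hat f/\rho+\mathrm d_K^2$, which is nonincreasing in $\rho$. With $\psi_k:=\psi_{\rho_k}(x^k)$, inequality (4) gives

$$0\le\psi_{k+1}\le\psi_k-\kappa v_k/\rho_k. \tag{5}$$

**Proposition 2.3 (Upper bound):** *Consider a $\kappa$-descent sequence with constant penalty $\rho$ that starts at a barycenter. At most $\rho/(2\kappa\,\mathtt{Tol})$ of its steps have $v_k>\mathtt{Tol}$. From such a starting point, the same number bounds the steps of Algorithm 1 and the serious steps of Algorithm 2 of [1].*

***Proof:*** We have $\psi_0=\mathrm d_K^2(x^0)\le\frac12$, and it suffices to sum (5). For Algorithm 2, inequality (5) also holds with $v^{\mathrm M}>\mathtt{Tol}$ in place of $v_k$. ■

**Remark 2.1:** The rate $1/\sqrt k$ can be replaced by $1/k$ in the full generality of [1, Assumption 2.1]. Indeed, [1, Lemma 2.2] shows that a step of Algorithm 1 decreases the objective by at least $\frac{v_k}2\min\{1,v_k/(\mu_k\|d^k\|^2)\}$, with $\mu_k$ bounded. Strong convexity of the subproblem bounds $v_k/\|d^k\|^2$ below by half the sum of the penalties. Hence $\sum_kv_k<\infty$.

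## 3. A folded valley without spurious critical points

We first study a polyhedral DC problem in the variables $y=(y_0,\dots,y_L)$.

**Assumption 3.1 (Parameters):** $L\ge2$ is an integer, $0<\beta\le\frac14$, $m:=4L^2/\beta$ is an integer, and $\delta:=2^{-L}$.

Define the kinks $\theta_j:=\delta(2j-1-m)/m$ for $j=1,\dots,m$. They are symmetric about $0$, lie in $(-\delta,\delta)$ and have spacing $2\delta/m$. The function

$$\tau(t):=\frac1m\sum_{j=1}^m|t-\theta_j|$$

is convex and 1-Lipschitz, and $|t|\le\tau(t)\le\max\{|t|,\delta\}$. Consider the polytope

$$P:=\big\{y:\ |y_0|\le1,\quad \tau(y_{i-1})-2^{-i}\le y_i\le2^{-i}\quad(i=1,\dots,L)\big\},$$

on which $|y_i|\le2^{-i}$ for all $i$. Put $r_0(y):=y_0+1$ and $r_i(y):=y_i+2^{-i}-\tau(y_{i-1})$ for $i\ge1$. These functions are nonnegative on $P$. The objective is

$$\Psi(y):=\beta\,r_0(y)+\sum_{i=1}^L i\,r_i(y).$$

The valley $r_1=\dots=r_L=0$ joins the points

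$$y^0:=(1,2^{-1},\dots,2^{-L}),\qquad y^*:=(-1,2^{-1},\dots,2^{-L}),$$

with $\Psi(y^0)=2\beta$ and $\Psi(y^*)=0$.

A *selection* is an array $\sigma\in[-1,1]^{L\times m}$. It defines the affine functions

$$\lambda_i(t):=\frac1m\sum_{j}\sigma_{ij}(t-\theta_j)\le\tau(t),\qquad \Psi_\sigma(y):=\beta\,r_0(y)+\sum_{i=1}^Li\,\big(y_i+2^{-i}-\lambda_i(y_{i-1})\big)\ge\Psi(y).$$

We begin with an error bound for $P$.

**Lemma 3.1:** *If $y$ violates each inequality defining $P$ by at most $\epsilon$, then some $y'\in P$ satisfies $\|y-y'\|_\infty\le(L+1)\epsilon$.*

***Proof:*** Project $y_0$ onto $[-1,1]$, and then successively project $y_i$ onto $[\tau(y'_{i-1})-2^{-i},\,2^{-i}]$. This interval is nonempty because $|y'_{i-1}|\le2^{1-i}$. Since $\tau$ is 1-Lipschitz, $|y_i'-y_i|\le\epsilon+|y'_{i-1}-y_{i-1}|$. ■

The next lemma shows that a wrong choice at the nearest kink cannot block descent.

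**Lemma 3.2:** *Let $y\in P$ and $t:=\min\{\|y-y^*\|_\infty,\ \delta/(2m)\}$. There is $y'\in P$ with $\|y'-y\|_\infty\le t$ such that*

$$\Psi_\sigma(y')\le\Psi_\sigma(y)-\beta t/2$$

*for every selection satisfying*

$$\sigma_{ij}=\operatorname{sign}(y_{i-1}-\theta_j)\quad\text{whenever}\quad|y_{i-1}-\theta_j|\ge\delta/(2m). \tag{6}$$

***Proof:*** Since $\tau$ is 1-Lipschitz, $\|y-y^*\|_\infty\le\sum_{i=0}^Lr_i(y)$. We may therefore choose $t_i\in[0,r_i(y)]$ with sum $t$. Set

$$y_0':=y_0-t_0,\qquad y_i':=\min\big\{2^{-i},\ \tau(y'_{i-1})-2^{-i}+r_i(y)-t_i\big\}.$$

By induction, $|y_i'|\le2^{-i}$, $0\le r_i(y')\le r_i(y)-t_i$ and $|y_i'-y_i|\le t_0+\dots+t_i$. Hence $y'\in P$ and $\Psi(y')\le\Psi(y)-\beta t$.

The kinks covered by (6) contribute nothing to $\tau-\lambda_i$ at either $y_{i-1}$ or $y'_{i-1}$. For each $i$ at most one other kink remains, and its contribution is $(2/m)$-Lipschitz. Thus $\Psi_\sigma-\Psi$ increases by at most $2L^2t/m=\beta t/2$ between $y$ and $y'$. ■

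The last lemma attaches a point $y^\sigma$ to each selection. Far from that point, either $\Psi_\sigma$ is large or it is a poor approximation of $\Psi$. The constants do not depend on $\beta$ or $m$, which will let us choose $\beta$ afterwards.

**Lemma 3.3:** *For every selection $\sigma$ there is $y^\sigma\in P$ such that, for all $y\in P$,*

$$\tfrac12\|y-y^\sigma\|_\infty\le\Psi_\sigma(y)-\Psi_\sigma(y^\sigma)+12L^4\big(\Psi_\sigma(y)-\Psi(y)\big)+15L^5\delta.$$

***Proof:*** Let $\bar\sigma_i$ be the slope of $\lambda_i$, and let $\alpha:=1/(4L^2)$. Call $i\in\{1,\dots,L\}$ *steep* if $|\bar\sigma_i|\ge1-\alpha$, and *flat* otherwise. For steep $i$, put $\epsilon_i:=\operatorname{sign}\bar\sigma_i$. Define backwards

$$y^\sigma_L:=0,\qquad y^\sigma_{i-1}:=\begin{cases}\epsilon_i\,(y^\sigma_i+2^{-i})&\text{if $i$ is steep,}\\0&\text{if $i$ is flat.}\end{cases}$$

Induction gives $|y_i^\sigma|\le2^{-i}-\delta$. Therefore $\tau(y^\sigma_{i-1})\le\max\{|y_{i-1}^\sigma|,\delta\}\le y_i^\sigma+2^{-i}$, and $y^\sigma\in P$.

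Let $u:=y-y^\sigma$. For steep $i$ we have

$$\pi_i:=u_i-\epsilon_iu_{i-1}=y_i+2^{-i}-\epsilon_iy_{i-1}\ge0,\qquad |u_{i-1}|\le|u_i|+\pi_i.$$

Put

$$R:=\sum_{i\text{ steep}}\pi_i,\qquad J:=|u_L|+\sum_{i\text{ flat}}|u_{i-1}|.$$

For $0\le i\le L$, let $R_i$ be the sum of the $\pi_j$ over the maximal, possibly empty, run of steep indices $j=i+1,i+2,\dots$. Following this run to its end gives $|u_i|\le R_i+J$. In particular, $\|u\|_\infty\le R+J$.

Now consider

$$\Psi_\sigma(y)-\Psi_\sigma(y^\sigma)=\beta u_0+\sum_{i=1}^Li\,(u_i-\bar\sigma_iu_{i-1}).$$

A steep term is at least $i\pi_i-i\alpha\|u\|_\infty$, and a flat term is at least $-i(R_i+2J)$. The runs following different flat indices are disjoint, and the run following $i$ consists of indices larger than $i$. Hence each $\pi_j$ has total coefficient at least one, and

$$\Psi_\sigma(y)-\Psi_\sigma(y^\sigma)\ge R-2L^2J-(\beta+L^2\alpha)\|u\|_\infty\ge\tfrac12\|u\|_\infty-3L^2J.$$

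It remains to bound $J$. We have $|u_L|\le\delta$. For flat $i$, we have $u_{i-1}=y_{i-1}$ and $\tau(t)-\lambda_i(t)\ge\alpha|t|-\delta$ for all $t$. Consequently

$$J\le\delta+4L^2\big(\Psi_\sigma(y)-\Psi(y)+L\delta\big),$$

and the result follows. ■

## 4. Prescribing the barycenters of three images

We now show that the intensities of chosen pixels of a barycenter can be prescribed as affine functions of some parameters. The construction includes a set $H$ of auxiliary pixels, which can be enlarged without affecting the error bound.

**Proposition 4.1 (Three images):** *Let $A$ be a $p\times d$ integer matrix with entries of absolute value at most $m$. There is an integer $\Gamma\ge4p$, depending only on $A$ and bounded by a polynomial in $p,d,m$, with the following property.*

*Let $1/h\ge\Gamma$ be an integer and $b\in[0,h]^p$. Then there exist three images on a grid with $O(h^{-6})$ pixels, distinct pixels $z_1,\dots,z_p$, a set $H$ of $1/h$ further pixels, and an affine map $\mathsf x:\mathbb R^d\to\mathbb R^{\mathcal G}$ such that:*

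(a) *$\mathsf x(\xi)$ equals $(b+A\xi)_l$ at $z_l$ and vanishes outside $H\cup\{z_1,\dots,z_p\}$. If $\|\xi\|_\infty\le h/4$, its entries on $H$ are at least $h/2$.*

(b) *$\|\mathsf x(\xi)-\mathsf x(\xi')\|_1\le\Gamma\|\xi-\xi'\|_\infty$ for all $\xi,\xi'$.*

(c) *$\mathsf x(\xi)$ is a barycenter whenever it is nonnegative.*

(d) *For every $x\in X$ there is $\xi$ with $\|x-\mathsf x(\xi)\|_1\le\Gamma\hat f(x)$.*

***Proof:*** Suppose first that $A$ has entries in $\{0,\pm1\}$ and no zero column. We show that $\Gamma=600pd$ works.

*Step 1: a three-way table.* Start a bipartite graph with vertex-disjoint edges $e_1,\dots,e_p$, and orient all edges from the first part to the second. For each column $k$, join the edges $e_l$ with $A_{lk}\neq0$ into an oriented cycle $C_k$, using paths of length two or three through new vertices. Choose the lengths so that $C_k$ traverses $e_l$ forwards if $A_{lk}=1$ and backwards if $A_{lk}=-1$. The cycle has at most $4p$ edges and no chord.

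For $e\in C_k$, let $g_k(e)=\pm1$ record the direction of traversal. These signs alternate along $C_k$, and $g_k(e_l)=A_{lk}$.

The *cells* are the pairs $(e,0)$, for every edge $e$, and $(e,k)$, for $e\in C_k$. We call $k$ the layer of the cell. Let $z_l$ be the cell $(e_l,0)$, and let $H$ consist of all other cells. So far $|H|\le7pd$. Add isolated edges until $|H|=1/h$.

Write a cell $(e,k)$ with $e=(i,j)$ as a triple $(i,j,k)$. Since the cycles have no chords, a triple is a cell as soon as each of its three pairs of coordinates occurs in some cell.

Let $\bar x$ have mass $b_l$ at $z_l$, with the remaining mass spread equally over $H$. As $\sum_lb_l\le\frac14$, each cell of $H$ receives at least $3h/4$. With $\mathbf 1_z$ the unit vector of a cell $z$, set

$$\mathsf x(\xi):=\bar x+\sum_{k=1}^d\xi_k\sum_{e\in C_k}g_k(e)\big(\mathbf 1_{(e,0)}-\mathbf 1_{(e,k)}\big).$$

Properties (a) and (b) follow. Moreover, any sum of entries of $\mathsf x(\xi)$ with two of the coordinates $i,j,k$ fixed is independent of $\xi$.

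*Step 2: placing the cells in the plane.* Take

$$w_1=(2,0),\quad w_2=(-1,2),\quad w_3=(-1,-2),\qquad(\alpha_1,\alpha_2,\alpha_3)=\big(\tfrac9{16},\tfrac38,\tfrac38\big).$$

Then $\sum_\nu w_\nu=0$ and $\sum_\nu\alpha_\nu w_\nu w_\nu^\top=3I$.

Number the vertices and layers by integers in $[0,M)$, where $M=O(1/h)$. Identify the cell $(i,j,k)$ with the point $z$ whose values $t_\nu=\langle w_\nu,z\rangle$ are

$$t_1=8(i-Mj),\qquad t_2=8(Mj-M^2k),\qquad t_3=8(M^2k-i).$$

This is the integer point $z=(t_1/2,(t_2-t_3)/4)$.

Call a level set of some $\langle w_\nu,\cdot\rangle$ a *line*. Each $t_\nu$ determines the two indices appearing in it. Hence $\mathsf x(\xi)$ and $\bar x$ have the same line sums.

Suppose that all three lines through a pixel contain cells, corresponding to pairs $(i,j)$, $(j',k)$ and $(i',k')$. Since $\sum_\nu w_\nu=0$,

$$(i-i')+M(j'-j)+M^2(k'-k)=0.$$

Thus $i=i'$, $j=j'$ and $k=k'$, and the pixel is itself a cell.

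*Step 3: the images.* Let $q^\nu$ be the push-forward of $\bar x$ under $z\mapsto\alpha_\nu\langle w_\nu,z\rangle w_\nu$. Its atoms are integer points because $8$ divides $t_\nu$. All cells and atoms fit in a grid with $N=O(M^3)$.

For a pixel $z$ and a real number $t$,

$$\|z-\alpha_\nu tw_\nu\|^2=\alpha_\nu(\langle w_\nu,z\rangle-t)^2+\big(\|z\|^2-\alpha_\nu\langle w_\nu,z\rangle^2\big)+\big(\alpha_\nu^2\|w_\nu\|^2-\alpha_\nu\big)t^2.$$

Integrate this identity against a transport plan from $x$ to $q^\nu$. The middle terms depend only on $x$ and cancel when summed over $\nu$. The last terms are constant. The first term depends only on the induced plan between the vectors of line sums $\mathcal R_\nu x$ and $\mathcal R_\nu\bar x$, and every plan between these vectors is induced in this way. Therefore

$$\hat f(x)=\frac13\sum_\nu\alpha_\nu\,\mathtt{OT}(\mathcal R_\nu x,\mathcal R_\nu\bar x),$$

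where transport now takes place on the integers. This proves (c). Moving a unit of mass between distinct integers costs at least one, so we also have

$$E:=\sum_\nu\|\mathcal R_\nu(x-\bar x)\|_1\le16\hat f(x).$$

*Step 4: the error bound.* By Step 2, every pixel that is not a cell lies on a line containing no cell. The mass of $x$ outside the cells is thus at most $E$.

Choose each $\xi_k$ so that $x$ and $\mathsf x(\xi)$ agree at one cell of layer $k$. Let $u$ be the restriction of $x-\mathsf x(\xi)$ to the cells. The absolute values of its line sums add up to at most $4E$.

In a layer $k\ge1$, consecutive cells of $C_k$ are the only two cells on a line. Hence $|u|$ at each cell of this layer is at most the total absolute line sum within the layer. The layers $k\ge1$ therefore contribute at most $16pE$ to $\|u\|_1$. Using the lines with $(i,j)$ fixed, layer $0$ contributes at most $4E+16pE$. Altogether,

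$$\|x-\mathsf x(\xi)\|_1\le(32p+5)E\le\Gamma\hat f(x).$$

*Step 5: general matrices.* Replace each variable by $m+1$ copies, and write each row with coefficients $0,\pm1$ in the copies. For each further copy, append two rows with zero constant term, namely plus and minus its difference from the first copy. Apply the case already proved, and restrict $\mathsf x$ to vectors whose copies agree. The appended pixels then carry no mass.

Only (d) needs an argument. Since $x\ge0$, the copies in the vector supplied by (d) differ from the first ones by at most $\Gamma\hat f(x)$. By (b), making them equal moves the image by at most $\Gamma^2\hat f(x)$. It suffices to replace $\Gamma$ by $\Gamma+\Gamma^2$. ■

## 5. A worst-case sparse barycenter problem

Fix integers $L\ge2$ and $\bar\rho\ge1$, and let $\kappa\in(0,1]$. Decreasing $\kappa$ by at most a factor of two, we assume that $1/\kappa$ is an integer. We use Section 3 with

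$$\beta:=\frac{\kappa}{576L^4}.$$

For constants $c,\eta>0$ chosen below, we prescribe three groups of pixels.

- *Paired pixels.* For each $i=1,\dots,L$ and $j=1,\dots,m$, there are $i$ pairs. Each consists of a plus pixel of intensity $c+\eta(y_{i-1}-\theta_j)$ and a minus pixel of intensity $c-\eta(y_{i-1}-\theta_j)$.
- *Linear pixels.* There are $m$ pixels of intensity $\beta c+\eta y_0$. For each $i=1,\dots,L$, there are $2mi$ pixels of intensity $c/2+\eta y_i$.
- *Slack pixels.* These have intensities $\eta(1\pm y_0)$, $\eta(2^{-i}-y_i)$ and $\eta m\,(y_i+2^{-i}-\ell(y_{i-1}))$, where $i=1,\dots,L$ and $\ell$ runs over the $m+1$ affine pieces of $\tau$.

In the variables $\xi=\eta(y-y^0)$, these intensities have the form $b+A\xi$. The matrix $A$ is integer, has entries of absolute value at most $m$, and does not depend on $c$ or $\eta$. Let $p$ be its number of rows and $\Gamma$ its constant in Proposition 4.1. Set

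$$\frac1h:=100\bar\rho L^4(L+2)\Gamma^2,\qquad c:=\frac h8,\qquad\eta:=\frac{\beta c}{100m\Gamma^2},\qquad U:=mc\eta.$$

These choices give

$$4m\eta\le\frac c{100},\qquad4m\Gamma\eta^2\le\frac{\beta U}4,\qquad2\Gamma^2\eta^2\le\frac U8,\qquad\frac p2(3m\eta)^2\le\beta U. \tag{7}$$

Let the *nominal* vector $a$ equal $c$ on paired pixels, $\beta c$ or $c/2$ on the respective linear pixels, and zero elsewhere. For $y\in P$, the prescribed intensities lie in $[0,h]$ and differ from their nominal values by at most $3m\eta$.

Proposition 4.1 now supplies three images. Write $\mathsf x[y]:=\mathsf x(\eta(y-y^0))$. This map is injective, it sends $P$ to barycenters, and

$$\|\mathsf x[y]-\mathsf x[y']\|_1\le\Gamma\eta\|y-y'\|_\infty. \tag{8}$$

Let $s$ be $|H|$ plus the number of pairs, and put $x^0:=\mathsf x[y^0]$ and $x^*:=\mathsf x[y^*]$. Since $s\ge1/h$,

$$\|x_{S^c}\|_\infty\le h\quad\text{for every }x\in X\text{ and every top set $S$ of $x$}. \tag{9}$$

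Call $S$ *regular* if it consists of $H$ and any half of the paired pixels. A regular set defines a selection $\sigma$: among the $i$ pairs indexed by $(i,j)$, let $i\sigma_{ij}$ be the number of minus pixels outside $S$ less the number of plus pixels outside $S$. Summing over the three groups of pixels gives

$$\big\langle a_{S^c},\ \mathsf x[y]-a\big\rangle=U\Psi_\sigma(y)-U\Big(\beta+\sum_{i=1}^Li\,2^{-i}\Big). \tag{10}$$

Finally, let

$$B_S(x):=\tfrac12\|x_{S^c}\|^2-\mathrm d_K^2(x)\ge0$$

be the error made by using $S$ in place of a top set of $x$.

### 5.1. Complexity analysis

We first collect the estimates that connect the images with the valley.

**Lemma 5.1:** *To each $x\in X$ one can assign $\mathsf y(x)\in P$ so that $D(x):=\|x-\mathsf x[\mathsf y(x)]\|_1$ satisfies*

$$\hat f(x)/\bar\rho\ge100L^4h\,D(x). \tag{11}$$

*Moreover, the following hold.*

(a) *If $D(x)\le\eta$, every top set $S$ of $x$ is regular and $\|(x-a)_{S^c}\|_\infty\le4m\eta$. If $D(x)<\eta\delta/(4m)$, its selection satisfies (6) at $y=\mathsf y(x)$.*

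(b) *There is a constant $C_0$ such that, for every regular $S$ and $y\in P$,*

$$\tfrac12\|\mathsf x[y]_{S^c}\|^2=C_0+U\Psi_\sigma(y)+Q_S(y),$$

*where $0\le Q_S\le\beta U$ and $Q_S$ is $(\beta U/4)$-Lipschitz on $P$ for $\|\cdot\|_\infty$.*

(c) *For every regular $S$ and $y\in P$, we have $B_S(\mathsf x[y])\ge\frac U2\big(\Psi_\sigma(y)-\Psi(y)\big)$.*

(d) *For $x\in X$, $y=\mathsf y(x)$ and every regular $S$,*

$$|\mathrm d_K^2(x)-\mathrm d_K^2(\mathsf x[y])|\le hD(x),\qquad\tfrac12\|x_{S^c}\|^2\ge\tfrac12\|\mathsf x[y]_{S^c}\|^2-hD(x).$$

***Proof:*** Take $\xi$ from Proposition 4.1(d). Since $x\ge0$, the slack pixels of $\mathsf x(\xi)$ are at least $-\Gamma\hat f(x)$. Hence $y^0+\xi/\eta$ violates the inequalities of $P$ by at most $\Gamma\hat f(x)/\eta$. Lemma 3.1 and (8) give $\mathsf y(x)\in P$ with $D(x)\le(L+2)\Gamma^2\hat f(x)$, which is (11).

(a) The entries of $x$ on $H$ exceed $3c$, and all others are within $4m\eta\le c/100$ of their nominal values. This proves the first assertion. Each pair contains an entry at least $c-D(x)$ and an entry at most $c+D(x)$. Hence a paired pixel above $c+D(x)$ belongs to $S$, and one below $c-D(x)$ does not. If $\eta|y_{i-1}-\theta_j|>2D(x)$, it follows that $S$ contains exactly the larger pixel of each pair indexed by $(i,j)$. This gives (6).

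(b) Expand the square around $a$ and use (10), noting that $\|a_{S^c}\|$ is the same for all regular sets. The remainder is $Q_S(y)=\frac12\|(\mathsf x[y]-a)_{S^c}\|^2$. Its bounds follow from (7) and (8).

(c) One top set of $\mathsf x[y]$ omits the smaller pixel of each pair, and its selection $\sigma'$ satisfies $\Psi_{\sigma'}(y)=\Psi(y)$. Every regular set omits the same number of paired pixels. In comparing $S$ with this top set, we may therefore subtract $c^2/2$ from the cost of each omitted paired pixel.

Consider a pair with entries $c\pm u$, where $0\le u\le c$. Its contributions are as follows.

| Pixels omitted by $S$ | to $B_S(\mathsf x[y])$ | to $U(\Psi_\sigma(y)-\Psi(y))$ |
|---|---|---|
| the smaller | $0$ | $0$ |
| the larger | $2cu$ | $2cu$ |
| both | $cu+u^2/2$ | $cu$ |
| neither | $cu-u^2/2$ | $cu$ |

In every case the first contribution is at least half the second.

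(d) Along a segment in $X$, the function $\mathrm d_K^2$ is continuous and piecewise quadratic. On each piece it coincides with $\frac12\|x_{S^c}\|^2$ for a top set $S$. By (9), it is $h$-Lipschitz for $\|\cdot\|_1$. The second inequality follows from convexity and $\|\mathsf x[y]_{S^c}\|_\infty\le h$. ■

We can now show that descent is possible at every point other than $x^*$.

**Proposition 5.2 (No spurious critical points):** *Let $\gamma:=\beta c/(4\Gamma)$ and $0<\rho\le\bar\rho$. For every $x\in X\setminus\{x^*\}$ and every top set $S$ of $x$,*

$$\mathrm{res}_\rho(x)\ge\rho\gamma,\qquad v_\rho(x,S)\ge\frac{\rho\gamma^2}2\min\Big\{\|x-x^*\|_1,\ \frac{\eta\delta}{4m}\Big\}.$$

***Proof:*** Let $\omega>0$ denote the minimum in the statement, and write $y=\mathsf y(x)$ and $D=D(x)$. We construct a barycenter $x'$ such that every top set $S$ of $x$ satisfies

$$g_S:=\hat f(x)/\rho+\langle x_{S^c},x-x'\rangle\ge\gamma\max\{\|x-x'\|_1,\ \omega\}. \tag{12}$$

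If $D\ge\eta\delta/(4m)$, take $x'=\mathsf x[y]$. By (9) and (11), $g_S\ge hD\ge\gamma D$, which proves (12).

Otherwise take $x'=\mathsf x[y']$, with $y'$ and $t$ from Lemma 3.2. Lemma 5.1(a), together with (10), (8) and (7), gives

$$\langle x_{S^c},\mathsf x[y]-\mathsf x[y']\rangle\ge U\big(\Psi_\sigma(y)-\Psi_\sigma(y')\big)-4m\Gamma\eta^2t\ge\beta Ut/4.$$

Using (9) and (11) again, we obtain

$$g_S\ge hD+\beta Ut/4\ge\gamma(D+\Gamma\eta t).$$

By (8) and the definition of $t$, the quantity $D+\Gamma\eta t$ is at least $\|x-x'\|_1$ and at least $\omega$. Thus (12) holds in both cases. In particular $x'\neq x$, since otherwise $g_S=0$.

Let $\zeta$ belong to the set defining $\mathrm{res}_\rho(x)$. The subgradient inequality and a convex combination of the inequalities (12) give $\langle\zeta,x-x'\rangle\ge\rho\gamma\|x-x'\|_1$. Hence $\|\zeta\|\ge\rho\gamma$.

Finally, test (3) at $x+\gamma(x'-x)$. By convexity of $f$ and $\|x-x'\|^2\le\|x-x'\|_1$,

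$$\frac{v_\rho(x,S)}\rho\ge\gamma g_S-\frac{\gamma^2}2\|x-x'\|_1\ge\frac\gamma2g_S\ge\frac{\gamma^2}2\omega.\qquad■$$

To show that the descent is nevertheless slow, we transfer Lemma 3.3 to the images. For a regular set $S$ with selection $\sigma$, put

$$x^S:=\mathsf x[y^\sigma],\qquad G_S:=\tfrac12\|x^S_{S^c}\|^2,\qquad\epsilon_0:=15L^5\delta U.$$

**Lemma 5.3:** *For every regular $S$, every $x\in X$ and $0<\rho\le\bar\rho$,*

$$hD(x)+\frac U4\|\mathsf y(x)-y^\sigma\|_\infty\le\Big[\frac{\hat f(x)}\rho+\frac12\|x_{S^c}\|^2-G_S\Big]+24L^4B_S(x)+\epsilon_0.$$

***Proof:*** Write $y=\mathsf y(x)$ and $D=D(x)$. By (11) and Lemma 5.1(b), (d), the bracket is at least

$$(100L^4-1)hD+U\big(\Psi_\sigma(y)-\Psi_\sigma(y^\sigma)\big)-\frac{\beta U}4\|y-y^\sigma\|_\infty.$$

By Lemma 5.1(c), (d),

$$24L^4B_S(x)\ge12L^4U\big(\Psi_\sigma(y)-\Psi(y)\big)-48L^4hD.$$

Add these bounds and apply Lemma 3.3. ■

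The next proof shows that a long move requires a proportionate decrease of the objective. Our choice of $\beta$ leaves too little total decrease for long moves to cover the valley.

**Proposition 5.4 (Slow progress):** *Consider a $\kappa$-descent sequence starting at $x^0$, with penalties at most $\bar\rho$. If $S_0,\dots,S_{k-1}$ include at most $2^L/(480L^5)$ different sets, then $\|x^k-x^*\|\ge\eta/2$.*

***Proof:*** By (11) and Lemma 5.1(b), (d), every $x\in X$ and $\rho\le\bar\rho$ satisfy

$$\psi_\rho(x)\ge C_0+99L^4hD(x).$$

Since $\Psi(y^0)=2\beta$, we also have $\psi_0\le C_0+3\beta U$. It follows from (5) and $\beta m=4L^2$ that, for all $i$,

$$\psi_0-\psi_i\le3\beta U,\qquad D(x^i)\le\frac{3\beta U}{99L^4h}\le\frac\eta2. \tag{13}$$

In particular, all the sets $S_i$ are regular.

Fix $i<j$ with $S_i=S_{j-1}=:S$, and let $\sigma$ be the selection of $S$. Put $g:=\psi_i-G_S$, $D:=D(x^i)$ and $u:=\|\mathsf y(x^i)-y^\sigma\|_\infty\le2$. Since $B_S(x^i)=0$, Lemma 5.3 gives

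$$hD+\tfrac U4u\le g+\epsilon_0. \tag{14}$$

By (8), (7) and (13),

$$\tfrac12\|x^i-x^S\|^2\le D^2+\Gamma^2\eta^2u^2\le\tfrac h2D+\tfrac U8u\le\tfrac12(g+\epsilon_0).$$

Testing (3) at the barycenter $x^S$ gives $v_i/\rho_i\ge g-\frac12\|x^i-x^S\|^2$. Therefore

$$g\le2v_i/\rho_i+\epsilon_0. \tag{15}$$

Inequality (4) at index $j-1$, combined with (5) when $j-1>i$, yields

$$\psi_j+B_S(x^j)=\frac{\hat f(x^j)}{\rho_j}+\frac12\|x^j_{S^c}\|^2\le\psi_i-\kappa\frac{v_i}{\rho_i}. \tag{16}$$

Lemma 5.3 at $x^j$ thus gives

$$\tfrac U4\|\mathsf y(x^j)-y^\sigma\|_\infty\le g+24L^4B_S(x^j)+\epsilon_0.$$

Add (14), and then use (15) and (16):

$$\frac U4\|\mathsf y(x^j)-\mathsf y(x^i)\|_\infty\le4\frac{v_i}{\rho_i}+24L^4B_S(x^j)+4\epsilon_0\le\frac{24L^4}\kappa(\psi_i-\psi_j)+4\epsilon_0. \tag{17}$$

Let $T$ be the number of different sets among $S_0,\dots,S_{k-1}$. Starting from $i=0$, repeatedly pass from $i$ to

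$$j:=1+\max\{l<k:S_l=S_i\}.$$

Each passage uses a different set, so we reach $k$ after at most $T$ passages. Sum (17) over them. Using $\mathsf y(x^0)=y^0$ and (13), we find

$$\|\mathsf y(x^k)-y^0\|_\infty\le\frac{288L^4\beta}\kappa+240L^5\delta\,T\le\frac12+\frac12=1.$$

Hence $\mathsf y(x^k)_0\ge0$. At a pixel with prescribed intensity $\beta c+\eta y_0$, the entry of $x^k$ is therefore at least $\beta c-\eta/2$, whereas that of $x^*$ is $\beta c-\eta$. ■

The main result combines the two propositions.

**Theorem 5.5 (Lower bound):** *There is an absolute constant $C$ with the following property. Let $L\ge2$ and $\bar\rho\ge1$ be integers, let $\kappa\in(0,1]$, and put $\Lambda:=(\bar\rho L/\kappa)^C$. There exist an instance of (2) with at most $\Lambda$ pixels and rational intensities of $O(L+\log\Lambda)$ bits, and barycenters $x^0,x^*$, such that:*

(a) *For every $\rho\in(0,\bar\rho]$, the point $x^*$ is the global minimizer and the only critical point of (1), and*

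$$\mathrm{res}_\rho(x)\ge\rho/\Lambda\qquad\text{for all }x\in X\setminus\{x^*\}.$$

(b) *Consider any $\kappa$-descent sequence starting at $x^0$, with penalties at most $\bar\rho$. As long as $S_0,\dots,S_{k-1}$ include at most $2^L/(480L^5)$ different sets,*

$$\|x^k-x^*\|\ge1/\Lambda\qquad\text{and}\qquad v_k>\rho_k\,2^{-L}/\Lambda.$$

***Proof:*** The numbers $m$, $\Gamma$, $1/h$, $1/\eta$ and $1/\gamma$ are bounded by polynomials in $L$, $\bar\rho$ and $1/\kappa$. So is the number of pixels. The intensities have a common denominator that is at most $2^L$ times such a polynomial.

A global minimizer of (1) exists by compactness. If $S$ is one of its top sets, it also minimizes the convex function $f(x)+\frac\rho2\|x_{S^c}\|^2$ over $X$, so it is critical. Proposition 5.2 now gives (a).

In (b), Proposition 5.4 gives $\|x^k-x^*\|\ge\eta/2$. Proposition 5.2 then gives $v_k\ge\rho_k\gamma^2\eta\,2^{-L}/(8m)$. It remains to take $C$ large enough. ■

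**Corollary 5.6 (Tight complexity):** *Fix $\rho>0$ and $\kappa\in(0,1]$. For every sufficiently small $\mathtt{Tol}>0$ there are an instance of (2) with $(\log(1/\mathtt{Tol}))^{O(1)}$ pixels and a barycenter $x^0$ with the following property. Every $\kappa$-descent sequence with penalty $\rho$ that starts at $x^0$ uses at least*

$$\frac1{\mathtt{Tol}\,(\log(1/\mathtt{Tol}))^{O(1)}}$$

*different top sets, and at most $\rho/(2\kappa\,\mathtt{Tol})$ steps, before $v_k\le\mathtt{Tol}$ first holds. Both bounds apply to the descent steps of the methods in Lemma 2.2.*

***Proof:*** Take $\bar\rho=\lceil\rho\rceil$ and the largest $L$ with $\rho2^{-L}(\bar\rho L/\kappa)^{-C}\ge\mathtt{Tol}$. Then $L=O(\log(1/\mathtt{Tol}))$ and, by maximality,

$$2^{L+1}>\frac{\rho}{\mathtt{Tol}}\Big(\frac{\bar\rho(L+1)}{\kappa}\Big)^{-C}.$$

Apply Theorem 5.5(b), Lemma 2.2 and Proposition 2.3. ■

An image with $n$ pixels admits at most $2^n$ supports. The number of pixels in Corollary 5.6 is therefore optimal up to a power.

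**Remark 5.1:** On the instance of Theorem 5.5, fix $\rho\le\bar\rho$ and take the larger tolerance $\mathtt{Tol}=240L^5\rho\,2^{-L}/\kappa$. By Proposition 2.3, the methods of [1] take at most $2^L/(480L^5)$ descent steps from $x^0$. The point they return is then at distance at least $1/\Lambda$ from the only critical point, and its residual is at least $\rho/\Lambda$. Thus, for fixed $\rho$ and $\kappa$, neither quantity can be bounded by a polynomial in the size of the data times a positive power of $\mathtt{Tol}$.

**Remark 5.2:** Theorem 5.5(a) is a global Kurdyka–Łojasiewicz inequality with exponent zero. It does give fast termination for descent methods whose residual is controlled by the step length, as in the framework of [14]. For example, an exact minimizer $x^+$ of $\varphi_\rho+\frac\rho2\|\cdot-x\|^2$ over $X$ satisfies $\mathrm{res}_\rho(x^+)\le\rho\|x^+-x\|$. Unless $x^+=x^*$, this step decreases $\varphi_\rho$ by at least $\rho/(2\Lambda^2)$. The conceptual proximal point method therefore goes from $x^0$ to $x^*$ in at most $\Lambda^2+1$ steps. The exponential count in Theorem 5.5(b) comes from holding the support fixed during each step.

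## 6. Concluding remarks

The $1/\sqrt k$ guarantee of [1] improves to $1/k$. On the sparse barycenter problem the exponent cannot be improved further, even if the constant may grow polynomially with the size of the data and the problem has a single critical point. Richer bundle models and exact minimization for each support do not change this. Nor does increasing the penalty within a prescribed range.

The example has a chosen starting point, and it depends on the descent parameter and on an upper bound for the penalties. We have not proved the same bound from the uniform image used in [1], or for fewer than three images. Extrapolation steps and line searches on $\varphi_\rho$ can violate (4), so they are not covered. Whether such steps give an implementable method with a better worst-case exponent on (1)–(2) remains open.
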